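# A Faster Interior Point Algorithm for Sufficient Linear Complementarity Problems: Partial Updating with Square-Root Dependence on the Handicap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic interior point algorithm for linear complementarity problems with an $n\times n$ $\mathcal P_*(\kappa)$-matrix. It needs a strictly feasible starting point $(\mathbf x_0,\mathbf s_0)$ in a fixed wide neighborhood of the central path, but it does not need the value of $\kappa$. With $L=\log(2\mathbf x_0^T\mathbf s_0/\varepsilon)$, it reduces the duality gap to $\varepsilon$ in $O(\sqrt{1+\kappa}\,L)$ iterations of $O(n^3)$ real arithmetic operations each. The Ai–Zhang type method of E.-Nagy and Varga needs $O((1+\kappa)\sqrt n\,L)$ iterations of the same cost. Using the recent bounds on square and rectangular matrix multiplication, a variant of our method needs $O(n^{9/4+\nu}\sqrt{1+\kappa}\,L)$ operations in total, for every $\nu>0$. This improves the operation count that follows from the square-root bound of Ma, Végh and Vladu by a factor $n^{9/8}$. All iterates stay in a wide neighborhood that does not depend on the handicap.

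**Keywords** Linear complementarity problems · Sufficient matrices · Interior point algorithms · Potential reduction · Fast matrix multiplication

## 1 Introduction

In this paper, we lower the worst-case cost of solving sufficient linear complementarity problems (LCPs) by interior point algorithms (IPAs). LCPs include the optimality conditions of linear and convex quadratic programs, as well as many equilibrium models.

The general problem is NP-complete [5]. Kojima et al. [12] introduced the $\mathcal P_*(\kappa)$-matrices and showed that, for these, $O((1+\kappa)\sqrt n)$ Newton steps reduce the duality gap by a constant factor. The least admissible $\kappa$, called the handicap, can be exponentially large [8], so the dependence on it matters. E.-Nagy and Végh [10] recently showed how to exploit row rescalings that reduce it.

Ai and Zhang [1] obtained the short-step iteration bound in a wide neighborhood for monotone LCPs, and Potra [20] extended this to sufficient problems. E.-Nagy and Varga [9] combined the Ai–Zhang approach with Darvay's algebraic equivalent transformation [7]. Their main result [9, Theorem 5.1] is the bound
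$$O\left((1+4\kappa)\sqrt n\,\log\frac{\mathbf x_0^T\mathbf s_0}{\varepsilon}\right)$$
for a method that factorizes one Newton matrix per iteration. Its neighborhood $\mathcal W(\tau,\beta,\kappa)$ depends on the handicap.

The linear dependence on $\kappa$ was first improved by Ma, Végh and Vladu [17]. They reduce the gap by a constant factor with
$$O\left(\min\left\{\sqrt n\,(1+\kappa),\ n^{9/8}\sqrt{1+\kappa}\right\}\right)$$
linear system solves. To our knowledge, this is the best bound in the literature.

A separate line of work makes the iterations cheaper. Karmarkar [11] updated only those scaling factors that had changed substantially. This saves a factor $\sqrt n$, also for monotone LCPs [14]. For linear programming, Cohen, Lee and Song [6] and van den Brand [25] used fast matrix multiplication to bring the total cost close to that of one linear system; see also [15, 21]. These analyses rely on convexity or monotonicity.

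We obtain these savings for sufficient LCPs, together with the square-root dependence on the handicap. Suppose that the matrix is $\mathcal P_*(\kappa)$ and that the starting point is strictly feasible, with $\mathbf x_0\mathbf s_0\ge\gamma\,(\mathbf x_0^T\mathbf s_0/n)\,\mathbf e$ for a constant $\gamma>0$. Every starting point admitted in [9] has this property. Our algorithm has an integer parameter $1\le m\le n$. An iteration uses one inverse matrix and at most $m$ modifications of it, each of rank at most two. We prove that
$$O\left(\sqrt{\frac{(1+\kappa)\,n}{m}}\ \log\frac{2\mathbf x_0^T\mathbf s_0}{\varepsilon}\right)$$
iterations suffice (Theorem 5.1).

Since the content of an iteration depends on $m$, the fair comparison is by arithmetic operations. The table lists the coefficient of the logarithmic factor. In the first two rows, each iteration is charged one dense linear system. The last column uses the matrix multiplication bounds of the preprints [19, 22] and omits a factor $n^\nu$, where $\nu>0$ is arbitrary.

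| Bound | Classical multiplication | Fast multiplication |
|---|---|---|
| [9, 12, 20], first term of [17] | $n^{7/2}(1+\kappa)$ | $n^{11/4}(1+\kappa)$ |
| Second term of [17] | $n^{33/8}\sqrt{1+\kappa}$ | $n^{27/8}\sqrt{1+\kappa}$ |
| Theorems 6.1 and 6.2 | $n^{3}\sqrt{1+\kappa}$ | $n^{9/4}\sqrt{1+\kappa}$ |

We count additions, subtractions, multiplications, divisions, comparisons and square roots of real numbers. Bit complexity is not considered.

Our method is a potential reduction algorithm, not an Ai–Zhang type method, and it builds on several known ideas:

- Kojima, Megiddo and Ye [13] and Ye [26] applied descent to a nonconvex potential and analyzed it through the transposed matrix.
- Anstreicher and Bosch [3] charged rank-one updates to the decrease of a potential.
- Upper models whose summands are refreshed separately appear in Mairal's work [18].
- The update schedule of Sect. 6.2 is the one presented by Lee and Vempala [15].

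The main new ingredient is Lemma 5.3. For the potential used here, a quadratic model built from outdated data cannot have its minimizer near the current point. The data may be outdated by a constant relative amount, independent of $\kappa$. This is what allows partial updating without any loss in the handicap.

Vectors are written in bold. Products, quotients and inequalities of vectors are componentwise, and $\mathbf e$ is the all-ones vector. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $a^+=\max\{a,0\}$, and $\mathcal I=\{1,\dots,n\}$.

Section 2 recalls the problem and the property of the matrix that we use. Section 3 introduces the potential and its models, and Sect. 4 states the algorithm. Section 5 bounds the number of iterations, and Sect. 6 the number of operations. Section 7 concludes.

## 2 The Linear Complementarity Problem

Given $M\in\mathbb R^{n\times n}$ and $\mathbf q\in\mathbb R^n$, the LCP asks for vectors satisfying
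$$-M\mathbf x+\mathbf s=\mathbf q,\qquad \mathbf x\mathbf s=\mathbf 0,\qquad \mathbf x,\mathbf s\ge\mathbf 0 .$$
Let $\mathcal F_+=\{(\mathbf x,\mathbf s):-M\mathbf x+\mathbf s=\mathbf q,\ \mathbf x,\mathbf s>\mathbf 0\}$. A point of $\mathcal F_+$ is *$\varepsilon$-optimal* if $\mathbf x^T\mathbf s\le\varepsilon$.

For $\kappa\ge0$, we call $M$ a $\mathcal P_*(\kappa)$-matrix if
$$\mathbf u^TM\mathbf u+4\kappa\sum_{i\in\mathcal I}\big(u_i(M\mathbf u)_i\big)^+\ge0\qquad\text{for all }\mathbf u\in\mathbb R^n .$$
A matrix is sufficient exactly when this holds for some $\kappa$ [23]. Throughout, $M$ is a $\mathcal P_*(\kappa)$-matrix and
$$K=\sqrt{1+4\kappa}.$$

We use this assumption only through the next lemma. It is Väliaho's theorem that transposition preserves the handicap [24]. For completeness we include a short proof, in the spirit of the operator norm argument of [17].

**Lemma 2.1** *If $\mathbf a+M^T\mathbf b=\mathbf 0$, then*
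$$\sum_{i\in\mathcal I}(a_ib_i)^+\le K^2\sum_{i\in\mathcal I}(-a_ib_i)^+ .$$

*Proof* Let $D=\operatorname{diag}(\mathbf d)$ with $\mathbf d>\mathbf 0$. Then $A=DMD$ is also a $\mathcal P_*(\kappa)$-matrix. For $\mathbf v=A\mathbf u$, the inequality $4(u_iv_i)^+\le(u_i+v_i)^2$ gives
$$\|\mathbf u-\mathbf v\|^2=\|\mathbf u+\mathbf v\|^2-4\mathbf u^T\mathbf v\le\|\mathbf u+\mathbf v\|^2+16\kappa\sum_{i\in\mathcal I}(u_iv_i)^+\le K^2\|\mathbf u+\mathbf v\|^2 .$$
Hence $I+A$ is nonsingular and $\|(I-A)(I+A)^{-1}\|\le K$. The two factors commute, so transposition yields $\|\mathbf u-A^T\mathbf u\|\le K\|\mathbf u+A^T\mathbf u\|$ for all $\mathbf u$. For $\mathbf u=D^{-1}\mathbf b$ this reads
$$\sum_{i\in\mathcal I}\left(\frac{b_i}{d_i}+d_ia_i\right)^2\le K^2\sum_{i\in\mathcal I}\left(\frac{b_i}{d_i}-d_ia_i\right)^2 .$$
Choose $d_i=\sqrt{|b_i/a_i|}$ if $a_ib_i\ne0$. Let $d_i\to\infty$ if $a_i=0$, and $d_i\to0$ if $b_i=0\ne a_i$. In the limit, the $i$th terms of the two sums are $4(a_ib_i)^+$ and $4(-a_ib_i)^+$. □

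### 2.1 The Wide Neighborhood

For $0<\gamma\le1$, let
$$\mathcal N_\infty^-(1-\gamma)=\left\{(\mathbf x,\mathbf s)\in\mathcal F_+:\ \mathbf x\mathbf s\ge\gamma\,\frac{\mathbf x^T\mathbf s}{n}\,\mathbf e\right\}.$$
From now on, a point $(\mathbf x_0,\mathbf s_0)\in\mathcal N_\infty^-(1-\gamma)$ and an accuracy $0<\varepsilon<\mathbf x_0^T\mathbf s_0$ are given. We write
$$\mathbf w=\mathbf x_0\mathbf s_0,\qquad \mu_0=\frac{\mathbf x_0^T\mathbf s_0}{n},\qquad L=\log\frac{2\mathbf x_0^T\mathbf s_0}{\varepsilon}.$$
Thus $w_i\ge\gamma\mu_0$, $\sum_iw_i=n\mu_0$ and $L\ge\log2$.

The definition of $\mathcal W(\tau,\beta,\kappa)$ in [9] includes the condition $\mathbf x\mathbf s>\frac\tau4(\mathbf x^T\mathbf s/n)\mathbf e$. Therefore, all starting points of that paper are covered with $\gamma=\tau/4$.

## 3 The Theoretical Background of the Algorithm

We keep the complementarity products nearly fixed and enlarge the right-hand side instead. The variable is $\mathbf z=(z_0,\dots,z_{2n})=(\zeta,\mathbf x,\mathbf s)$, and the iterates lie in the linear subspace
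$$\mathcal L=\{(\zeta,\mathbf x,\mathbf s):\ -M\mathbf x+\mathbf s=\zeta\mathbf q\}.$$
If $\zeta>0$, then $\mathbf z$ represents the point $(\mathbf x/\zeta,\mathbf s/\zeta)$ of the LCP. We group the coordinates into the *blocks* $\mathbf z_{[0]}=(\zeta)$ and $\mathbf z_{[i]}=(x_i,s_i)$, $i\in\mathcal I$. The same notation is used for other vectors of length $2n+1$.

For $i\in\mathcal I$, define
$$t_i=2\left(\frac{x_is_i}{w_i}-1\right),\qquad\sigma_i=1-|t_i| ,$$
and let
$$\mathcal D=\{\mathbf z>\mathbf 0:\ |t_i|<1\text{ for all }i\in\mathcal I\}.$$
So $\mathcal D$ consists of the positive vectors with $\frac12\mathbf w<\mathbf x\mathbf s<\frac32\mathbf w$, and it is a Cartesian product over the blocks.

For a parameter $\rho\ge1$, the *potential* on $\mathcal D$ is
$$\Phi_\rho=\sum_{i=0}^nf_i,\qquad f_0=-\rho\log\zeta,\qquad f_i=-\log(1-t_i^2)\ge0\quad(i\in\mathcal I).$$
It is separable over the blocks, but not convex. For $i\in\mathcal I$,
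$$x_i\frac{\partial f_i}{\partial x_i}=s_i\frac{\partial f_i}{\partial s_i}=\frac{2t_i(2+t_i)}{1-t_i^2}=:g_i .$$
Since $1\le 2(2+t)/(1+|t|)\le4$ for $|t|<1$, we have
$$\frac{|t_i|}{\sigma_i}\le|g_i|\le\frac{4|t_i|}{\sigma_i}.\tag{1}$$

The *local scaling* $\boldsymbol\ell(\mathbf z)$ at $\mathbf z\in\mathcal D$ is given by
$$\ell_0=\frac{\zeta}{20\sqrt\rho},\qquad\ell_i=\frac{\sigma_ix_i}{20},\qquad\ell_{n+i}=\frac{\sigma_is_i}{20}\qquad(i\in\mathcal I).$$

A *model* is a pair $(\bar{\mathbf z},\mathbf h)$ with $\bar{\mathbf z}\in\mathcal D$ and
$$\tfrac12\boldsymbol\ell(\bar{\mathbf z})\le\mathbf h\le2\boldsymbol\ell(\bar{\mathbf z}).\tag{2}$$
The point $\bar{\mathbf z}$ need not belong to $\mathcal L$, since its blocks will come from different iterates. Quantities evaluated at $\bar{\mathbf z}$ carry a bar. Given a model, we put
$$\mathbf y=\mathbf y(\mathbf z)=\frac{\mathbf z-\bar{\mathbf z}}{\mathbf h},\qquad Q_i(\mathbf z)=f_i(\bar{\mathbf z})+\nabla f_i(\bar{\mathbf z})^T(\mathbf z-\bar{\mathbf z})+\|\mathbf y_{[i]}\|^2,\qquad Q=\sum_{i=0}^nQ_i .$$
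The function $Q$ is a strictly convex quadratic. We denote its unique minimizer over $\mathcal L$ by $\mathbf z^Q$.

## 4 The Algorithm

Fix an integer $1\le m\le n$, and let $\delta=1/320$. The *trust region* of a model is the compact convex set
$$\mathcal T=\{\mathbf z:\ \|\mathbf y(\mathbf z)\|_\infty\le\delta,\ \ \|\mathbf y(\mathbf z)\|\le\delta\sqrt m\}.$$

The algorithm moves toward $\mathbf z^Q$ until it reaches the boundary of $\mathcal T$. If a single coordinate stops it, only the block of that coordinate is refreshed. The next lemma shows that staying in $\mathcal L\cap\mathcal D$ keeps us in a wide neighborhood.

**Lemma 4.1** *If $\mathbf z\in\mathcal L\cap\mathcal D$, then $(\mathbf x/\zeta,\mathbf s/\zeta)\in\mathcal N_\infty^-(1-\gamma/3)$, and the duality gap of this point is less than $3\mathbf x_0^T\mathbf s_0/(2\zeta^2)$.*

*Proof* Strict feasibility is immediate. Both claims follow from $x_is_i>w_i/2\ge\gamma\mu_0/2$ and $\mathbf x^T\mathbf s<\frac32n\mu_0$. □

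**Algorithm 1**

*Input:* $M$, $\mathbf q$, $(\mathbf x_0,\mathbf s_0)\in\mathcal F_+$, an accuracy $\varepsilon$, an integer $1\le m\le n$.

Set $\mathbf z:=(1,\mathbf x_0,\mathbf s_0)$ and $\rho:=\sqrt{mn}$. While $\mathbf x^T\mathbf s>\varepsilon\zeta^2$, perform the following *iteration*.

1. Set $\bar{\mathbf z}:=\mathbf z$ and choose any $\mathbf h$ satisfying (2).
2. Repeat the following *inner step* $m$ times, unless the iteration ends earlier.
   - (a) Compute $\mathbf z^Q$. If $\mathbf z^Q\in\mathcal T$, set $\rho:=2\rho$ and end the iteration.
   - (b) Replace $\mathbf z$ by the last point of the segment from $\mathbf z$ to $\mathbf z^Q$ that lies in $\mathcal T$.
   - (c) If $\|\mathbf y(\mathbf z)\|=\delta\sqrt m$, end the iteration.
   - (d) Choose a block $i$ with $\|\mathbf y_{[i]}(\mathbf z)\|_\infty=\delta$ and *reset* it: $\bar{\mathbf z}_{[i]}:=\mathbf z_{[i]}$ and $\mathbf h_{[i]}:=\boldsymbol\ell_{[i]}(\mathbf z)$.

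*Output:* $(\mathbf x/\zeta,\mathbf s/\zeta)$.

An iteration that ends in (a) is called *unsuccessful*. All others are *successful*. Neither $\kappa$ nor $\gamma$ is used by the algorithm.

## 5 Analysis of the Algorithm

We first show that each $Q_i$ lies above $f_i$ on the trust region, with a margin.

**Lemma 5.1** *Let $(\bar{\mathbf z},\mathbf h)$ be a model and let $\|\mathbf y(\mathbf z)\|_\infty\le\delta$. Then $\mathbf z\in\mathcal D$, and for every block $i$ and every coordinate $j$ in it:*

1. $|z_j/\bar z_j-1|\le10^{-3}$;
2. $f_i(\mathbf z)\le Q_i(\mathbf z)-\frac12\|\mathbf y_{[i]}\|^2$;
3. $\big|\log\big(\ell_j(\mathbf z)/\ell_j(\bar{\mathbf z})\big)\big|\le\|\mathbf y_{[i]}\|_\infty$.

*Proof* We use two elementary inequalities:
$$-\log(1+a)\le-a+a^2\quad(|a|\le\tfrac12),\qquad|\log(1+a)|\le1.01|a|\quad(|a|\le0.002).\tag{3}$$

For block $0$, write $\zeta=\bar\zeta(1+u)$. By (2), $|u|\le|y_0|/(10\sqrt\rho)$. Then (3) gives $f_0(\mathbf z)-f_0(\bar{\mathbf z})\le-\rho u+y_0^2/100$, and all three claims follow.

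Now let $i\in\mathcal I$. Write $x_i=\bar x_i(1+u)$, $s_i=\bar s_i(1+v)$ and $Y=\|\mathbf y_{[i]}\|_\infty$. By (2),
$$|u|\le\frac{\bar\sigma_i|y_i|}{10},\qquad|v|\le\frac{\bar\sigma_i|y_{n+i}|}{10},\tag{4}$$
which proves the first claim. The difference $\Delta=t_i-\bar t_i=(2+\bar t_i)(u+v+uv)$ satisfies
$$|\Delta|\le3.1\,(|u|+|v|)\le0.62\,\bar\sigma_iY<0.002\,\bar\sigma_i .\tag{5}$$
In particular $|t_i|<1$. As this holds for every $i\in\mathcal I$, we have $\mathbf z\in\mathcal D$.

Since $1\pm\bar t_i\ge\bar\sigma_i$, (3) yields
$$\begin{aligned}f_i(\mathbf z)-f_i(\bar{\mathbf z})&=-\log\left(1-\frac{\Delta}{1-\bar t_i}\right)-\log\left(1+\frac{\Delta}{1+\bar t_i}\right)\\&\le\frac{2\bar t_i\Delta}{1-\bar t_i^2}+\frac{2\Delta^2}{\bar\sigma_i^2}=\bar g_i(u+v)+\bar g_iuv+\frac{2\Delta^2}{\bar\sigma_i^2}.\end{aligned}$$
The term $\bar g_i(u+v)$ is the linear term of $Q_i$. By (1), $|\bar g_iuv|\le2(u^2+v^2)/\bar\sigma_i^2$. By (5), $2\Delta^2\le39(u^2+v^2)$. So by (4), the last two terms add up to at most $0.41\|\mathbf y_{[i]}\|^2$. This proves the second claim.

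Finally, the ratio in the third claim is $(\sigma_i/\bar\sigma_i)(1+u)$ or $(\sigma_i/\bar\sigma_i)(1+v)$. We have $|\sigma_i/\bar\sigma_i-1|\le0.62Y$ and $|u|,|v|\le0.1Y$. By (3), the logarithm of the ratio is at most $0.73Y$ in absolute value. □

**Corollary 5.1** *Algorithm 1 is well defined. During each iteration, $(\bar{\mathbf z},\mathbf h)$ is a model and $\mathbf z\in\mathcal L\cap\mathcal T\subseteq\mathcal L\cap\mathcal D$.*

*Proof* The starting point lies in $\mathcal L\cap\mathcal D$, so the statement holds after the first execution of Step 1. The inclusion $\mathcal T\subseteq\mathcal D$ is part of Lemma 5.1.

Step (b) keeps $\mathbf z$ in $\mathcal L\cap\mathcal T$. Since $\mathbf z^Q\notin\mathcal T$, the new point is on the boundary of $\mathcal T$. Thus, if (c) does not apply, the block required in (d) exists.

A reset produces a model, because $\mathcal D$ is a product over the blocks and $\boldsymbol\ell_{[i]}(\mathbf z)$ depends only on $\mathbf z_{[i]}$. It sets $\mathbf y_{[i]}$ to zero and leaves the rest of $\mathbf y$ unchanged, so $\mathbf z$ lies in the new trust region. The iteration therefore ends in $\mathcal L\cap\mathcal D$, and the statement follows by induction. □

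### 5.1 Estimation of the Change in the Potential

**Lemma 5.2** *Consider an iteration that starts at $\mathbf z$ with parameter $\rho$ and ends at $\mathbf z'$. Then $\Phi_\rho(\mathbf z')\le\Phi_\rho(\mathbf z)$. If the iteration is successful, then*
$$\Phi_\rho(\mathbf z')\le\Phi_\rho(\mathbf z)-\frac{m\delta^2}{2}.$$

*Proof* We follow the value of the current function $Q$ at the current point. After Step 1 it equals $\Phi_\rho(\mathbf z)$. Step (b) does not increase it, since $Q$ is convex and $\mathbf z^Q$ minimizes $Q$ over $\mathcal L$.

A reset of block $i$ replaces the value of $Q_i$ by that of $f_i$. By Lemma 5.1, this decreases the value of $Q$ by at least $\delta^2/2$.

If the iteration performs $r$ resets, Lemma 5.1 for the final model gives
$$\Phi_\rho(\mathbf z')\le Q(\mathbf z')-\tfrac12\|\mathbf y(\mathbf z')\|^2\le\Phi_\rho(\mathbf z)-\tfrac12r\delta^2-\tfrac12\|\mathbf y(\mathbf z')\|^2 .$$
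In a successful iteration, $r=m$ or $\|\mathbf y(\mathbf z')\|^2=m\delta^2$. □

### 5.2 The Parameter $\rho$ Stays Bounded

The handicap enters the analysis only in the next lemma. The gradient of $Q$ at $\mathbf z^Q$ is a vector to which Lemma 2.1 applies. In a block with a large gradient, outdated data cause only a small relative error, so the two partial derivatives keep a common sign. Negative products arise only in the other blocks, and there they are small.

**Lemma 5.3** *If a model satisfies $\mathbf z^Q\in\mathcal T$, then*
$$\rho\le20K\sqrt{\frac{mn}{\gamma}} .$$

*Proof* Write $\mathbf z^Q=(\zeta,\mathbf x,\mathbf s)$, $\mathbf y=\mathbf y(\mathbf z^Q)$ and
$$\nabla Q(\mathbf z^Q)=\nabla\Phi_\rho(\bar{\mathbf z})+\frac{2\mathbf y}{\mathbf h}=(a_0,\mathbf a,\mathbf b).$$
This vector is orthogonal to $\mathcal L$. The subspace $\mathcal L$ contains $\mathbf z^Q$ and every vector $(0,\mathbf u,M\mathbf u)$. Hence
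$$\mathbf a+M^T\mathbf b=\mathbf 0,\qquad-a_0\zeta=\mathbf a^T\mathbf x+\mathbf b^T\mathbf s.\tag{6}$$

For $i\in\mathcal I$, let $a_i'=\bar x_ia_i$, $b_i'=\bar s_ib_i$ and $\eta_i=80\|\mathbf y_{[i]}\|_\infty$. Since $\mathbf z^Q\in\mathcal T$, we have $\eta_i\le\frac14$ and $\|\boldsymbol\eta\|\le\frac14\sqrt m$. The lower bound in (2) gives
$$|a_i'-\bar g_i|\le\frac{\eta_i}{\bar\sigma_i},\qquad|b_i'-\bar g_i|\le\frac{\eta_i}{\bar\sigma_i},\tag{7}$$
and, as $\rho\ge1$,
$$-a_0\bar\zeta\ge\rho-80\delta\sqrt\rho\ge\tfrac34\rho.\tag{8}$$

Let $\mathcal I_1=\{i\in\mathcal I:|\bar t_i|\ge2\eta_i\}$ and $\mathcal I_2=\mathcal I\setminus\mathcal I_1$.

If $i\in\mathcal I_1$, then by (1) the errors in (7) are at most $|\bar g_i|/2$. Therefore,
$$a_i'b_i'\ge\frac{\bar g_i^2}{4},\qquad|a_i'|+|b_i'|\le3|\bar g_i|\qquad(i\in\mathcal I_1).\tag{9}$$

If $i\in\mathcal I_2$, then $|\bar t_i|<2\eta_i\le\frac12$, so $\bar\sigma_i>\frac12$. By (1), $|\bar g_i|\le16\eta_i$, and the errors in (7) are at most $2\eta_i$. Therefore,
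$$-a_i'b_i'\le\frac{(a_i'-b_i')^2}{4}\le4\eta_i^2,\qquad|a_i'|+|b_i'|\le36\eta_i\qquad(i\in\mathcal I_2).\tag{10}$$

We have $a_ib_i=a_i'b_i'/(\bar x_i\bar s_i)$ and $\frac12w_i<\bar x_i\bar s_i<\frac32w_i$. By (9), the products $a_ib_i$ are nonnegative on $\mathcal I_1$. Lemma 2.1, together with (6), (9) and (10), now gives
$$\sum_{i\in\mathcal I_1}\frac{\bar g_i^2}{6w_i}\le\sum_{i\in\mathcal I}(a_ib_i)^+\le K^2\sum_{i\in\mathcal I_2}\frac{8\eta_i^2}{w_i}\le\frac{8K^2\|\boldsymbol\eta\|^2}{\gamma\mu_0}.$$
By the Cauchy–Schwarz inequality and $\sum_iw_i=n\mu_0$,
$$\sum_{i\in\mathcal I_1}|\bar g_i|\le\sqrt{n\mu_0}\,\sqrt{\frac{48K^2\|\boldsymbol\eta\|^2}{\gamma\mu_0}}\le7K\sqrt{\frac n\gamma}\,\|\boldsymbol\eta\| .$$
The second inequalities in (9) and (10) then yield
$$\sum_{i\in\mathcal I}\big(|a_i'|+|b_i'|\big)\le21K\sqrt{\frac n\gamma}\,\|\boldsymbol\eta\|+36\sqrt n\,\|\boldsymbol\eta\|\le\frac{57}{4}K\sqrt{\frac{mn}{\gamma}} .$$
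Combining this with (6), (8) and the first claim of Lemma 5.1, we obtain
$$0.999\cdot\frac34\rho\le-a_0\zeta=\mathbf a^T\mathbf x+\mathbf b^T\mathbf s\le1.001\cdot\frac{57}{4}K\sqrt{\frac{mn}{\gamma}},$$
which implies the claim. □

**Corollary 5.2** *Throughout Algorithm 1, $\rho\le\rho_{\max}:=40K\sqrt{mn/\gamma}$. At most $\log_2(40K/\sqrt\gamma)$ iterations are unsuccessful.*

*Proof* The initial value is $\sqrt{mn}$. It is doubled once in each unsuccessful iteration, and Lemma 5.3 applies just before each doubling. □

### 5.3 The Complexity of the New Algorithm

**Theorem 5.1** *Let $M$ be a $\mathcal P_*(\kappa)$-matrix, $(\mathbf x_0,\mathbf s_0)\in\mathcal N_\infty^-(1-\gamma)$, $0<\varepsilon<\mathbf x_0^T\mathbf s_0$ and $1\le m\le n$. For any admissible choices in Step 1, Algorithm 1 returns an $\varepsilon$-optimal solution after*
$$O\left(\sqrt{\frac{(1+\kappa)\,n}{\gamma\,m}}\ \log\frac{2\mathbf x_0^T\mathbf s_0}{\varepsilon}\right)$$
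*iterations, where the implied constant is absolute. Every iterate represents a point of $\mathcal N_\infty^-(1-\gamma/3)$.*

*Proof* The last claim follows from Corollary 5.1 and Lemma 4.1. Let $\zeta_*=\sqrt{3\mathbf x_0^T\mathbf s_0/(2\varepsilon)}$, and consider
$$\Theta=\frac{\Phi_\rho(\mathbf z)}{\rho}+\log\zeta_*=\frac1\rho\sum_{i\in\mathcal I}f_i(\mathbf z)+\log\frac{\zeta_*}{\zeta}.$$
At the start, $\zeta=1$ and all $t_i$ vanish, so $\Theta=\log\zeta_*\le L/2$.

Doubling $\rho$ does not increase $\Theta$, because $f_i\ge0$ for $i\in\mathcal I$. By Lemma 5.2 and Corollary 5.2, no iteration increases $\Theta$, and each successful one decreases it by at least $m\delta^2/(2\rho_{\max})$.

By Lemma 4.1, the stopping criterion holds whenever $\zeta\ge\zeta_*$. Hence $\Theta>0$ at the beginning of every iteration. The number of successful iterations is therefore at most
$$1+\frac{\rho_{\max}L}{m\delta^2}=1+\frac{40}{\delta^2}\,K\sqrt{\frac{n}{\gamma m}}\,L .$$
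Since $m\le n$ and $L\ge\log2$, the number of unsuccessful iterations in Corollary 5.2 is at most of the same order. □

**Remark 5.1** For $m=1$, every iteration solves exactly one linear system, and the bound is at most of the order of both terms in [17]. Larger values of $m$ trade new linear systems for low-rank modifications. The next section shows that this reduces the total work.

## 6 The Number of Arithmetic Operations

### 6.1 The Cost of an Iteration

Let $N=2n+1$ and $H=\operatorname{diag}(\mathbf h)$. The subspace $\mathcal L$ is spanned by the linearly independent columns of
$$B=\begin{pmatrix}1&\mathbf 0^T\\\mathbf 0&I\\\mathbf q&M\end{pmatrix}.$$
Up to an additive constant, $Q(\mathbf z)=\mathbf z^TH^{-2}\mathbf z-2\mathbf c^T\mathbf z$, where $\mathbf c=H^{-2}\bar{\mathbf z}-\frac12\nabla\Phi_\rho(\bar{\mathbf z})$. Consequently,
$$\mathbf z^Q=P(\mathbf h)\,\mathbf c,\qquad P(\mathbf h)=B\,(B^TH^{-2}B)^{-1}B^T .$$

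Suppose that $\mathbf h'>\mathbf 0$ differs from $\mathbf h$ in $r$ coordinates. Let $E$ consist of the corresponding $r$ unit columns. Let $\Gamma$ be the $r\times r$ diagonal matrix of the differences $(h_j')^{-2}-h_j^{-2}$. With $P=P(\mathbf h)$, the Woodbury identity gives
$$P(\mathbf h')=P-PE\,(I+\Gamma E^TPE)^{-1}\,\Gamma E^TP.\tag{11}$$
The inverse exists, because $\det(I+\Gamma E^TPE)$ is the ratio of the determinants of two positive definite matrices, $B^T(H')^{-2}B$ and $B^TH^{-2}B$.

**Lemma 6.1** *If $P(\mathbf h)$ is available for the vector $\mathbf h$ chosen in Step 1, then the iteration takes $O(n^2+nm^2)$ operations and leaves this matrix unchanged.*

*Proof* The first point $\mathbf z^Q$ costs $O(n^2)$ operations. Apart from updating $\mathbf z^Q$, an inner step costs $O(n)$. Indeed, (b) is a ratio test combined with one scalar quadratic equation.

A reset changes $\mathbf h$ and $\mathbf c$ in at most two coordinates, which we process one at a time. Suppose that $(h_j,c_j)$ becomes $(h_j',c_j')$. Let $\boldsymbol\pi$ be the $j$th column of the current matrix $P$. By (11) with $r=1$, the new matrix is
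$$P-\theta\boldsymbol\pi\boldsymbol\pi^T,\qquad\theta=\frac{\Gamma}{1+\Gamma\pi_j}.$$
Since $P$ is symmetric, the new minimizer is
$$\tilde{\mathbf z}-\theta\tilde z_j\boldsymbol\pi,\qquad\text{where}\quad\tilde{\mathbf z}=\mathbf z^Q+(c_j'-c_j)\boldsymbol\pi .$$
We do not form the new matrix, but only store the pair $(\theta,\boldsymbol\pi)$. At most $2m$ pairs are stored during the iteration, so any column of the current matrix can be computed in $O(nm)$ operations. The inner steps therefore cost $O(nm^2)$ in total. □

**Theorem 6.1** *Under the assumptions of Theorem 5.1, let $m=n$ and take $\mathbf h=\boldsymbol\ell(\mathbf z)$ in Step 1. Then Algorithm 1 performs $O(\sqrt{(1+\kappa)/\gamma}\,L)$ iterations. With classical matrix multiplication, it uses*
$$O\left(n^3\sqrt{\frac{1+\kappa}{\gamma}}\ L\right)$$
*arithmetic operations.*

*Proof* Compute $P(\mathbf h)$ from scratch in each iteration, using $O(n^3)$ operations. Then apply Lemma 6.1 and Theorem 5.1. □

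### 6.2 The Choice of the Scaling Vector

We now use the freedom in Step 1 to change $\mathbf h$ rarely. The rule below is the dyadic schedule of [15, Sect. 3.2]. We include its analysis, because in our case the scaling of a block that has been reset may change by a large factor.

Number the iterations $k=0,1,\dots$, and let $\boldsymbol\ell^k$ be the local scaling at the beginning of iteration $k$. Let $d$ be the least positive integer with $4^dm\ge n$, so that
$$\sqrt{n/m}\le2^d\le2\sqrt{n/m}.\tag{12}$$
Put $\lambda=\log\left(1+\frac1{4d}\right)$. Then $\frac1{5d}\le\lambda\le\frac1{4d}$.

We say that coordinate $j$ is *refreshed* in iteration $k$ if one of the following holds:

- $2^d$ divides $k$;
- for some $0\le p<d$, the number $2^p$ divides $k>0$ and $\big|\log\big(\ell_j^k/\ell_j^{k-2^p}\big)\big|>\lambda$.

The second test only compares a ratio and its reciprocal with $1+\frac1{4d}$.

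Set $h_j^k=\ell_j^k$ if $j$ is refreshed, and $h_j^k=h_j^{k-1}$ otherwise. Step 1 of iteration $k$ uses $\mathbf h=\mathbf h^k$. The resets act on a working copy and do not alter $\mathbf h^k$.

**Lemma 6.2** *The vector $\mathbf h^k$ satisfies (2). Moreover, suppose that $2^p$ is the largest power of two dividing $k>0$ and that $p<d$. Then at most $40d^24^pm$ coordinates are refreshed in iteration $k$.*

*Proof* Let $k'\le k$ be the last iteration in which $j$ was refreshed. Then $k-k'<2^d$. Split $[k',k]$ into maximal intervals of the form $[k''-2^{p'},k'']$, where $2^{p'}$ divides $k''$. There are at most two such intervals for each $p'<d$.

Coordinate $j$ was not refreshed at the right endpoint of any of these intervals. Hence $\log\ell_j$ changes by at most $\lambda$ across each of them, and
$$\big|\log(h_j^k/\ell_j^k)\big|\le2d\lambda\le\tfrac12<\log2 .$$
This proves (2).

For the second claim, call a coordinate *exceptional* in an iteration if it is coordinate $0$ or if its block is reset. An iteration has at most $2m+1\le3m$ exceptional coordinates.

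In all other blocks, $\bar{\mathbf z}$ still equals the point at which the iteration began. Apply the third claim of Lemma 5.1 to the final model. On the non-exceptional coordinates, the change in $\log\boldsymbol\ell$ has squared norm at most $2\|\mathbf y\|^2\le2\delta^2m\le m$.

Now consider the $2^{p'}$ iterations preceding iteration $k$, where $p'\le p$. At most $3m2^{p'}$ coordinates are exceptional in at least one of them. On the remaining coordinates, the total change in $\log\boldsymbol\ell$ has norm at most $2^{p'}\sqrt m$. So at most $4^{p'}m/\lambda^2\le25d^24^{p'}m$ of these change by more than $\lambda$.

The number of refreshed coordinates is thus at most
$$\sum_{p'=0}^p28d^24^{p'}m\le40d^24^pm .\qquad\square$$

### 6.3 Fast Matrix Multiplication

For $0\le\xi\le1$, let $\omega(\xi)$ be the exponent of multiplying a real $n\times\lceil n^\xi\rceil$ matrix by a real $\lceil n^\xi\rceil\times n$ matrix, and let $\omega=\omega(1)$. We use two standard facts:

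- The function $\omega(\xi)$ is convex [16].
- A nonsingular $r\times r$ matrix can be inverted in $O(r^{\omega+\nu})$ operations, for every $\nu>0$ [4].

Define
$$\vartheta=\max\left\{\omega,\ \omega(\tfrac12)+\tfrac14\right\}.$$
Since $\omega(\frac12)\ge2$, we have $\vartheta\ge\frac94$.

**Lemma 6.3** *Fix $\nu>0$, and let $r\ge\sqrt n$. If $\mathbf h'$ differs from $\mathbf h$ in at most $r$ coordinates, then $P(\mathbf h')$ can be computed from $P(\mathbf h)$ in $O(n^{\vartheta-1/2+\nu}\sqrt r)$ operations.*

*Proof* We may assume that $r\le N$. By convexity, for $\frac12\le\xi\le1$,
$$\omega(\xi)-\frac\xi2\le\max\left\{\omega(\tfrac12)-\tfrac14,\ \omega-\tfrac12\right\}=\vartheta-\tfrac12 .$$
Write $\min\{r,n\}=n^\xi$, and round $\xi$ up to a point of a fixed finite grid in $[\frac12,1]$ of mesh at most $\nu$. Since $N\le3n$, it follows that an $N\times r$ by $r\times N$ product costs $O(n^{\vartheta-1/2+\nu}\sqrt r)$ operations, uniformly in $r$.

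Formula (11) needs a constant number of products of at most this size and one inversion of order at most $r$. The inversion costs $O(r^{\omega+\nu})=O(n^{\omega-1/2+\nu}\sqrt r)$. □

**Theorem 6.2** *Under the assumptions of Theorem 5.1, let $m=\lceil\sqrt n\,\rceil$ and choose $\mathbf h$ as in Sect. 6.2. For every fixed $\nu>0$, Algorithm 1 can be implemented deterministically with*
$$O\left(n^{\vartheta+\nu}\sqrt{\frac{1+\kappa}{\gamma}}\ L\right)$$
*arithmetic operations. The implied constant depends only on $\nu$.*

*Proof* Divide the iterations into groups of $2^d$ consecutive ones, starting at the multiples of $2^d$. By Theorem 5.1 and (12), there are $O(\sqrt{(1+\kappa)/\gamma}\,L)$ groups. It remains to show that a group costs $O(n^{\vartheta+\nu})$ operations.

In the first iteration of a group, we compute $P(\mathbf h^k)$ from scratch in $O(n^{\omega+\nu})$ operations. In the other iterations, we obtain it from $P(\mathbf h^{k-1})$.

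For each $p<d$, the group contains at most $2^{d-p-1}$ indices $k$ for which $2^p$ is the largest power of two dividing $k$. By Lemma 6.2, and Lemma 6.3 with $\nu/2$ in place of $\nu$, these updates cost
$$\sum_{p=0}^{d-1}2^{d-p-1}\,O\left(n^{\vartheta-1/2+\nu/2}\,d\,2^p\sqrt m\right)=O\left(d^2\,2^d\sqrt m\;n^{\vartheta-1/2+\nu/2}\right)=O(n^{\vartheta+\nu}).$$
The last step uses (12) and $d=O(\log(2n))$.

The tests of Sect. 6.2 cost $O(nd)$ per iteration. By Lemma 6.1, the remaining work is $O(n^2+nm^2)=O(n^2)$ per iteration. Since $2^d=O(n^{1/4})$, these contributions amount to $O(n^{9/4})$ per group, and $\frac94\le\vartheta$. □

The recent preprints [19] and [22] prove $\omega\le\frac94$ and $\omega(\frac12)=2$, respectively. These exponents are the same over all fields of characteristic zero. Hence $\vartheta=\frac94$, and we obtain the following.

**Corollary 6.1** *Let $M$ be a $\mathcal P_*(\kappa)$-matrix and $\nu>0$. Suppose that a point $(\mathbf x_0,\mathbf s_0)\in\mathcal N_\infty^-(1-\gamma)$ is given for a constant $\gamma>0$, and let $0<\varepsilon<\mathbf x_0^T\mathbf s_0$. Then an $\varepsilon$-optimal solution can be computed deterministically, without knowing $\kappa$, in*
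$$O\left(n^{9/4+\nu}\sqrt{1+\kappa}\ \log\frac{2\mathbf x_0^T\mathbf s_0}{\varepsilon}\right)$$
*arithmetic operations.*

Theorem 6.2 itself does not depend on these preprints. With the earlier bounds $\omega<2.372$ and $\omega(\frac12)<2.043$ of [2], it gives the exponent $2.372$ instead.

## 7 Conclusion

We presented a potential reduction algorithm for $\mathcal P_*(\kappa)$-LCPs with a strictly feasible starting point in a fixed wide neighborhood. The method does not use $\kappa$, and its neighborhood is independent of the handicap. With classical arithmetic, it improves the operation count of [9] by a factor of order $\sqrt{n(1+\kappa)}$. With either classical or the best known fast matrix multiplication, its bound equals that for solving $O(\sqrt{1+\kappa}\,L)$ dense linear systems of order $n$.

The results are worst-case bounds in exact arithmetic. The constants have not been optimized, and the method has not been tested numerically.

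Two questions remain open. First, the exponent $\vartheta$ is never below $9/4$. If $\omega$ turns out to be smaller, a further idea will be needed to match it, as has been done for linear programming [21]. Second, the bounds are still exponential in the input size when the handicap is exponential. It would be interesting to know whether the factor $\sqrt{1+\kappa}$ can be reduced at a polynomial cost in $n$.
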